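# Weak-Norm Rates for Deep Neural Networks with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown (2024, 2026) bounds the $L^2$-error of sieve extremum estimators under β-mixing and applies the bound to deep neural networks (DNNs) with unbounded weights. This paper strengthens that conclusion for convex criteria. For all but a small fraction of sieve sizes, the error in every direction of low complexity is much smaller than the $L^2$-error. For a $p$-smooth target on $[0,1]^d$, smooth averages of the fully connected DNN estimator converge polynomially faster than the $L^2$ minimax rate $n^{-p/(2p+d)}$. For networks indexed by their number of parameters, mean and logistic regression reach $n^{-1/2}$, up to logarithms, whenever $p\ge d/2$. No debiasing, undersmoothing or sample splitting is used. Lower bounds show that the least squares exponents are exact for these networks, and for fully connected networks in a stated range.

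## 1 Introduction

A DNN fitted to an economic time series is often reported through its averages. Examples are the mean prediction in a regime, the mean under a counterfactual distribution of the covariates, and the coverage of a Value-at-Risk forecast. The available theory mostly controls the $L^2$-error. Brown (2024, Theorem 2), extending Farrell et al. (2021), bounds this error for general sieves in terms of pseudo-dimension. The revised version (Brown, 2026) allows nonstationary β-mixing data and obtains Stone's (1982) rate

$$r_n=n^{-p/(2p+d)},$$

up to logarithms, for networks with unbounded weights. Related $L^2$ results appear in Kurisu et al. (2025) and Deb and Mukherjee (2024). This exponent cannot be improved in $L^2$. For an average, however, these results give only the same rate $r_n$, through the Cauchy–Schwarz inequality.

This paper shows that the same estimators do better. Theorem 1 considers a nested family of about $K$ sieves, in which adding a function of size $j$ moves the estimator $j$ steps up the family. For most sieves in the family, the error in every direction of size $j$ is smaller than the $L^2$ bound by a factor of order $\sqrt{j/K}$, apart from sampling noise and a higher-order term.

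Theorem 2 applies this to mean, logistic and quantile regression with nonstationary, geometrically β-mixing data. In the first two problems, the error of an average with weight function $v$ has the following order, up to logarithms, uniformly over $v$ in an $s$-Hölder ball.

| Bound | Rate | $d=4,\ p=s=2$ |
|---|---|---|
| Implied by Brown (2026) | $n^{-p/(2p+d)}$ | $n^{-1/4}$ |
| Theorem 2, fully connected | $n^{-(p+\min\{s,p,d/4\})/(2p+d)}$ | $n^{-3/8}$ |
| Theorem 2, sparse or with a skip branch | $n^{-(p+\min\{s,p,d/2\})/(2p+d)}$ | $n^{-1/2}$ |

The rates also hold when an information criterion selects the size, without knowledge of $p$ or $s$. Theorem 3 gives lower bounds.

The closest idea in earlier work is due to Błasiok et al. (2024). They observe that the minimal population loss cannot fall quickly at many network sizes, and deduce that loss minimizers are multicalibrated at most sizes. Over $K$ sizes their count gives accuracy of order $\sqrt{j/K}$, which at the sizes used here is worse than $r_n$ when $p>d/2$. I apply their observation to the empirical criterion, whose total decrease is only of the order of the squared $L^2$ bound. I then pass to the population with an error of higher order than that bound, and combine all sizes $j$ by chaining.

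Bickel and Ritov (2003) introduced the question of simultaneous optimality for a function and its functionals; see also Nickl (2007). Plug-in theory for sieves (Chen and Shen, 1998; Chen and White, 1999; Chen et al., 2025) gives asymptotic normality, but relies on a small perturbation of the estimator lying in, or very near, the sieve. This is natural for linear sieves. A network of given size need not have spare units to represent the perturbation, and no such condition is imposed here. Other approaches add a correction term (Chernozhukov et al., 2018; Farrell et al., 2021) or undersmooth (van der Laan et al., 2023).

Section 2 gives the result for general sieves, Section 3 treats DNNs, and Section 4 concludes. The appendices contain the proofs.

## 2 General sieve estimators

Let $Z_t=(Y_t,X_t)\in\mathbb R\times\mathcal X$, with $\mathcal X\subseteq\mathbb R^d$ Borel, be a possibly nonstationary sequence on a complete probability space. Let $P_n$ be the empirical measure and $P=n^{-1}\sum_{t\le n}P_{Z_t}$. Write $Pg=\int g\,dP$, with any estimator held fixed in the integral. The norms of $L^2(P)$ and $L^2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$.

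The criterion $q(z,u)$ is measurable and convex in $u\in\mathbb R$, with right derivative $\dot q(z,u)$. For $f:\mathcal X\to\mathbb R$ define

$$q_f(z)=q(z,f(x)),\qquad \psi_f(z)=\dot q(z,f(x)),\qquad Q_n(f)=P_nq_f .$$

The target is $f_0$, and $\psi_0=\psi_{f_0}$. The *error of $f$ in direction* $v:\mathcal X\to\mathbb R$ is $P(\psi_fv)$.

**Example 1. (Mean regression)** Let $E[Y_t|X_t]=f_0(X_t)$ and $q=(y-u)^2$. Then $P(\psi_fv)=2P((f-f_0)v)$.

**Example 2. (Logistic regression)** Let $Y_t\in\{0,1\}$ and $E[Y_t|X_t]=\pi(f_0(X_t))$, where $\pi(u)=e^u/(1+e^u)$. With $q=-yu+\log(1+e^u)$, we have $P(\psi_fv)=P((\pi(f)-\pi(f_0))v)$.

**Example 3. (Quantile regression)** Let $\Pr(Y_t\le f_0(X_t)|X_t)=\tau$ and $q=(\tau-1\{y\le u\})(y-u)$. Then $P(\psi_fv)=P((1\{y\le f\}-\tau)v)$ is a weighted coverage error.

### 2.1 Sieve extremum estimation on a ladder

**Definition 1. (Ladder)** Let $K\in\mathbb N$ and $b\in(0,1]$. A ladder consists of sieves $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2K}$ and classes of bounded functions $\mathcal V_1\subseteq\dots\subseteq\mathcal V_K$. Each $\mathcal V_j$ is closed under multiplication by real scalars, and for $0\le k\le K$ and $1\le j\le K$,

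$$f\in\mathcal F_k,\quad v\in\mathcal V_j,\quad \|v\|_\infty\le bj/K\quad\Longrightarrow\quad f+v\in\mathcal F_{k+j}.\tag{2.1}$$

Networks form ladders because two networks can be placed side by side. The restriction on $\|v\|_\infty$ allows each sieve to have a bounded envelope.

Put $R_k=\inf_{f\in\mathcal F_k}Q_n(f)$. A sieve estimator on rung $k$ is any $\hat f_k\in\mathcal F_k$ with

$$Q_n(\hat f_k)\le R_k+\theta_n.\tag{2.2}$$

All classes are assumed to be indexed by Borel subsets of Polish spaces, with jointly measurable evaluation. This holds for networks and makes the suprema below measurable. The results hold simultaneously for all choices in (2.2).

**Definition 2. (β-mixing)** For $a\in\mathbb N$,
$$\beta(a)=\sup_kE\sup_{A\in\sigma(Z_t:\,t\ge k+a)}\big|\Pr(A\mid Z_1,\dots,Z_k)-\Pr(A)\big|.$$

**Definition 3. (Pseudo-dimension)** $\operatorname{Pdim}(\mathcal F)$ is the Vapnik–Chervonenkis dimension of the sets $\{(x,u):f(x)>u\}$, $f\in\mathcal F$.

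### 2.2 Nonasymptotic error bounds

**Theorem 1.** *Let $n\ge3$ and fix a ladder. Suppose there are $M\ge1$, $\kappa\in(0,1]$ and $C_1,C_2,C_3>0$ such that, for all $f,f'\in\mathcal F_{2K}\cup\{f_0\}$ and all bounded measurable $v:\mathcal X\to\mathbb R$:*

*(a.1) $\|f\|_\infty\le M$, $\ \|\psi_f-\psi_0\|_\infty\le M$, and $\mu:=P(|\psi_0|1\{|\psi_0|>M\})<\infty$.*

*(a.2) $C_1\|f-f_0\|^2\le P(q_f-q_{f_0})\le C_2\|f-f_0\|^2$.*

*(a.3) $P(\psi_0v)=0$, $\ |P((\psi_f-\psi_{f'})v)|\le C_3\|f-f'\|\|v\|$, and $\|\psi_f-\psi_0\|\le C_3\|f-f_0\|^\kappa$.*

*Let $V_j=\max\{1,\operatorname{Pdim}(\mathcal V_j)\}$ and $V=\max\{V_K,\operatorname{Pdim}(\mathcal F_{2K})\}$. For $a\in\mathbb N$ and $\delta>0$ put*

$$\sigma^2=\frac{M^2a(V\log n+\delta)}n,\qquad \sigma_j^2=\frac{M^2a(V_j\log n+\delta)}n,$$

*and let $\epsilon\in(0,1]$ satisfy $\epsilon^2\ge\sigma^2+\inf_{f\in\mathcal F_0}\|f-f_0\|^2$. Then there is $C$, depending only on $C_1,C_2,C_3$, such that the following hold together with probability at least $1-e^{-\delta}-n\beta(a)/a-n\mu/M$.*

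*(i) For every $k\le2K$, $\ \|\hat f_k-f_0\|+\|\hat f_k-f_0\|_n\le C(\epsilon+\sqrt{\theta_n})$.*

*(ii) Suppose $\theta_n\le\epsilon^2/K$. For every $\gamma\in(0,1)$, all but at most $\gamma K$ of the rungs $k\in\{0,\dots,K-1\}$ satisfy*

$$\big|P(\psi_{\hat f_k}v)+P_n(\psi_0v)\big|\le C\epsilon\sqrt{\frac j{\gamma K}}\,\|v\|+\frac{C\epsilon^{1+\kappa}}{b\gamma}\|v\|_\infty\qquad\text{for all }j\le K,\ v\in\mathcal V_j.\tag{2.3}$$

*The same holds with the in-sample error $P_n((\psi_{\hat f_k}-\psi_0)v)$ in place of $P(\psi_{\hat f_k}v)$.*

*(iii) For all $j\le K$ and $v\in\mathcal V_j$, $\ |P_n(\psi_0v)|\le C(\sigma_j\|v\|+\sigma^2\|v\|_\infty)$.*

Part (i) is Brown's bound in the present setting, and part (iii) is a standard bound on sampling noise. The new statement is (ii). Part (i) alone gives $|P(\psi_{\hat f_k}v)|\le C\epsilon\|v\|$ however simple $v$ is. If instead $V$ is proportional to $K$ and $\epsilon\asymp\sigma$, the leading term in (2.3) has the order of the error of a model with only $j$ parameters.

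Conditions (a.1) and (a.2) are envelope, Lipschitz and curvature conditions of the kind Brown uses. Convexity and (a.3) are additional, and hold in all three of his examples. The exceptional rungs are those at which $R_k$ falls unusually fast, so they can be recognized from the training losses.

**Remark 1.** The factor $\sqrt{j/(\gamma K)}$ is sharp. In Example 1, let $\gamma K$ be an integer, let the $X_t$ be i.i.d. uniform on $2\gamma K$ points, and let $Y_t=f_0\equiv\epsilon/2$. Let $\mathcal V_j$ consist of the functions with at most $j$ nonzero values, and let $\mathcal F_k=\{f\in\mathcal V_k:\|f\|_\infty\le k/K\}$. The hypotheses hold for large $n$. If $j,k\le\gamma K$, every $f\in\mathcal F_k$ vanishes on some set $A$ of $j$ points. For $v=1_A$ the left side of (2.3) equals $\epsilon\sqrt{j/(2\gamma K)}\|v\|$, while the last term is negligible as $\epsilon\to0$.

## 3 DNN estimators

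Let $\mathcal X=[0,1]^d$. The Hölder ball $\mathcal H^s$ consists of restrictions of functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by one, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. The error in the weak norm of order $s$ is

$$\mathcal E_s(f)=\sup_{v\in\mathcal H^s}|P(\psi_fv)|.$$

**Assumption 1.** $f_0\in\mathcal H^p$ for some $p>0$, and $\beta(a)\le C_\beta e^{-c_\beta a}$ for some $C_\beta,c_\beta>0$.

**Assumption 2.** One of the following holds.

- The model is Example 1, with $\sup_tEe^{cY_t^2}<\infty$ for some $c>0$. Put $\kappa=1$.
- The model is Example 2. Put $\kappa=1$.
- The model is Example 3, and on $[-3,3]$ the conditional law of $Y_t$ given $X_t$ has a density between two fixed positive constants. Put $\kappa=1/2$.

The notation $A\lessapprox B$ means $A\le C(\log n)^CB$, where $C$ depends only on $d$, the constants in the assumptions, and $s$ where it appears.

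### 3.1 DNN sieve spaces

All networks use the activation $\varphi(u)=\max\{u,0\}$ and have unrestricted real weights and biases. The number of hidden layers $L$ satisfies $C_L\log n\le L\le\log^2n$, for a sufficiently large $C_L=C_L(p,d)$. The choice $L=\lfloor\log^2n\rfloor$ works for every $p$ once $n$ is large.

Three families $\mathcal G_k$ are considered. Each has of order $k^\nu$ parameters, up to logarithms.

- **(FC)** $\mathcal G_k$ consists of fully connected networks of depth $L$ and width $k$. Here $\nu=2$ and $\mathcal V_j=\mathcal G_j$.
- **(SP)** $\mathcal G_k$ consists of layered networks of depth $L$ and any width, with at most $k$ nonzero parameters. Here $\nu=1$ and $\mathcal V_j=\mathcal G_j$.
- **(SK)** $\mathcal V_j$ consists of networks with one hidden layer of $j$ units. A member of $\mathcal G_k$ is the sum of a member of $\mathcal V_k$ and a fully connected network of depth $L$ and width $\lceil\sqrt k\rceil$. Here $\nu=1$.

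For $1\le k\le n$ define

$$\mathcal N_k=\{f\in\mathcal G_k:\|f\|_\infty\le B_k\},\qquad B_k=2+\frac{\log k}{\log n}\in[2,3].\tag{3.1}$$

Family (FC) gives the sieve of Brown (2024, equation (3.2)). Family (SP) is that of Schmidt-Hieber (2020) without the bound on the weights. Family (SK) is a fixed feedforward architecture with a skip branch and no sparsity constraint.

Let $\hat f_k$ minimize $Q_n$ over $\mathcal N_k$ to within $1/n$. Put

$$K=\big\lceil n^{d/(\nu(2p+d))}\big\rceil,$$

so that $K^\nu/n\asymp r_n^2$. This is the size that is optimal for the $L^2$-error, up to logarithms.

### 3.2 Convergence rates

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix one of the three families, and let $n$ be sufficiently large. With probability at least $1-C/n$, the bounds $\|\hat f_k-f_0\|\lessapprox r_n$,*

$$|P(\psi_{\hat f_k}v)|\lessapprox\sqrt{\frac{jK^{\nu-1}}n}\,\|v\|+r_n^{1+\kappa}\|v\|_\infty\qquad(j\le K,\ v\in\mathcal V_j),\tag{3.2}$$

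*and*

$$\mathcal E_s(\hat f_k)\lessapprox n^{-\frac{p+\min\{s,\ \kappa p,\ d/(2\nu)\}}{2p+d}}\qquad(s>0)\tag{3.3}$$

*hold simultaneously for each of the following sizes $k$:*

*(a) all $k\in\{K,\dots,2K-1\}$, with at most $K/\log n$ exceptions;*

*(b) every minimizer $\hat k$ of $Q_n(\hat f_k)+k^\nu(\log n)^9/n$ over $1\le k\le n$.*

The exceptional set in (a) is random. By Markov's inequality, for all but a vanishing fraction of the *nonrandom* sizes in that range, the bounds hold with probability tending to one.

As an application, consider Example 1 and a counterfactual covariate distribution $\Pi$ whose density with respect to $P$ is $s$-Hölder. The plug-in estimate $\int\hat f_k\,d\Pi$ converges at the rate (3.3), although that density is unknown and is never estimated. For (SP) and (SK) the error is $\lessapprox n^{-1/2}$ when $p,s\ge d/2$.

The directions need not be smooth. In (SP), the indicator of a box $A=\prod_i[l_i,u_i]$ is the bounded pointwise limit, as $c\to\infty$, of

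$$\varphi\Big(1-c\sum_i[\varphi(l_i-x_i)+\varphi(x_i-u_i)]\Big),$$

which has size $O(d+L)$. Hence (3.2) gives, simultaneously for all boxes,

$$|P(\psi_{\hat f_k}1_A)|\lessapprox\sqrt{P(A)/n}+r_n^{1+\kappa}.$$

### 3.3 Lower bounds

**Theorem 3.** *In Example 1, let the $X_t$ be i.i.d. uniform on $[0,1]^d$. For $p,s>0$ there is $c>0$ such that the following hold for large $n$.*

*(a) With independent standard normal errors, for every estimator $\tilde f$ there is $f_0\in\mathcal H^p$ such that, with probability at least $1/7$,*
$$\mathcal E_s(\tilde f)\ge c\,n^{-(p+\min\{s,d/2\})/(2p+d)}.$$

*(b) If $Y_t=f_0\equiv0$, then in each family and for every $K\le k<2K$, some exact minimizer over $\mathcal N_k$ has $\mathcal E_s(\hat f_k)\ge c\,n^{-2p/(2p+d)}$.*

Part (a) is the regression form of a known type of bound (see Liang, 2021). Part (b) shows that the second-order term cannot be removed for these estimators.

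Together, the two parts show that for least squares the exponent in Theorem 2(a) is exact for (SP) and (SK) for all $p,s>0$. It is exact for (FC) when $\min\{p,s\}\le d/4$. If $p\ge d/2$, a single (SP) or (SK) estimator is minimax, up to logarithms, in $L^2$ and in every weak norm at once.

## 4 Conclusion

The $L^2$ bound for sieve extremum estimators overstates their error in simple directions. For DNNs with dependent data the difference is a power of $n$, and no change to the criterion is needed to obtain it.

The results have limits. They require a smaller optimization error than the $L^2$ bound does, and they give rates rather than limiting distributions. I have not optimized the logarithms or treated the unbounded covariates allowed by Brown (2026). I do not know whether the thresholds $d/4$ for fully connected networks and $p/2$ for quantile regression are optimal.

# Appendices

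## A Proof of Theorem 1

In this appendix $C$ depends at most on $C_1,C_2,C_3$, and $e_f=\|f-f_0\|$.

### A.1 Independent blocks

Divide $\{1,\dots,n\}$ into consecutive blocks of length $a$, the last possibly shorter. Apply Berbee's (1979) coupling to the odd blocks and to the even blocks. On an extension of the probability space this gives a sequence $\bar Z$ with three properties:

- each block of $\bar Z$ has the law of the corresponding block of $Z$;
- blocks of the same parity are independent;
- $\Pr(\bar Z\ne Z)\le n\beta(a)/a$.

Let $\bar P_n$ be its empirical measure. The next lemma uses the offset symmetrization argument of Liang et al. (2015).

**Lemma 1.** *Let $\mathcal A$ be a class of functions bounded by $G$, and let $u\ge\log n$. Suppose that for every finitely supported probability measure $Q$, the class has a $G/n$-net in $L^1(Q)$ of size at most $e^u$. For $x>0$ put $\rho=a(u+x)/n$. With probability at least $1-e^{-x}$,*
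$$|(\bar P_n-P)g|\le C(\|g\|\sqrt\rho+G\rho)\qquad\text{for all }g\in\mathcal A.$$

*Proof.* We may assume $G=1$ and $\rho<1$. Fix a parity, let $S_i$ be the sum of $g(\bar Z_t)$ over its $i$th block, and let $0<\eta\le1/a$. Put

$$\Psi=\sup_g\sum_i\big[\eta(S_i-ES_i)-\eta^2(S_i^2+ES_i^2)\big].$$

Let $S_i'$ be computed from an independent copy, and let $\xi_i$ be independent random signs. Jensen's inequality and exchange of blocks give

$$Ee^\Psi\le E\exp\sup_g\sum_i\big[\eta\xi_i(S_i-S_i')-\eta^2(S_i^2+S_i'^2)\big].$$

Condition on both samples and take a net for the uniform measure on their at most $2n$ points. Replacing $g$ by a nearest net point changes the sum by at most $2\eta+4a\eta^2\le6$. For each net point the expectation over the signs is at most one, because $\cosh y\le e^{y^2/2}$. Thus $Ee^\Psi\le e^{u+6}$. For the class of squares $g^2$ the radius of the net doubles, and the bound is $e^{u+12}$.

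Write $\zeta=a\eta$ and use $S_i^2\le a\sum_{t\in\text{block }i}g(\bar Z_t)^2$. Apply Markov's inequality with a union bound over both parities, both signs, both classes, and $\zeta\in\{2^{-i}:0\le i\le\log_2n\}$. With probability at least $1-e^{-x}$,

$$|(\bar P_n-P)h|\le\zeta(\bar P_nh^2+Ph^2)+C\rho/\zeta$$

for all such $\zeta$ and all $h\in\{g,g^2:g\in\mathcal A\}$. Taking $h=g^2$ and $\zeta=1/2$ gives $\bar P_ng^2\le3Pg^2+C\rho$. Now take $h=g$, with $\zeta$ within a factor of two of $\sqrt{\rho/(\|g\|^2+\rho)}\in[(2n)^{-1/2},1]$. ∎

**Lemma 2.** *Under (a.1)–(a.3), with the probability stated in Theorem 1, the following hold for all $f\in\mathcal F_{2K}$, $j\le K$ and $v\in\mathcal V_j$:*

$$\tfrac12C_1e_f^2-C\sigma^2\le Q_n(f)-Q_n(f_0)\le C(e_f^2+\sigma^2),\tag{A.1}$$

$$\|f-f_0\|_n^2\le C(e_f^2+\sigma^2),\tag{A.2}$$

$$|(P_n-P)((\psi_f-\psi_0)v)|\le C(\sigma e_f^\kappa+\sigma^2)\|v\|_\infty,\tag{A.3}$$

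$$|P_n(\psi_0v)|\le C(\sigma_j\|v\|+\sigma^2\|v\|_\infty).\tag{A.4}$$

*Proof.* Assume $\mu\le M/n$, since otherwise there is nothing to prove. Let $\bar\psi_0=\psi_01\{|\psi_0|\le M\}$. Outside an event of probability at most $n\beta(a)/a+n\mu/M$, we have $\bar Z=Z$ and $\bar\psi_0=\psi_0$ on the sample. Define

$$\ell_f=q_f-q_{f_0}-(\psi_0-\bar\psi_0)(f-f_0).$$

Convexity gives $\psi_{f'}(f-f')\le q_f-q_{f'}\le\psi_f(f-f')$. Hence $|\ell_f-\ell_{f'}|\le2M|f-f'|$ by (a.1). Also $\ell_{f_0}=0$, and

$$|P\ell_f-P(q_f-q_{f_0})|\le2M\mu\le2\sigma^2.$$

By homogeneity it suffices to treat $\|v\|_\infty=1$. We apply Lemma 1 to the following classes.

| Function | Envelope | Bound on $L^2(P)$-norm |
|---|---|---|
| $\ell_f$ | $4M^2$ | $2Me_f$ |
| $(f-f_0)^2$ | $4M^2$ | $2Me_f$ |
| $(\psi_f-\psi_0)v$, $\ v\in\mathcal V_K$ | $M$ | $C_3e_f^\kappa$ |
| $\bar\psi_0v$, $\ v\in\mathcal V_j$ | $M$ | $M\lVert v\rVert$ |

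By Haussler (1995), a class with values in $[0,1]$ and pseudo-dimension $D$ has an $\eta$-net in every $L^1(Q)$ of size at most $e(D+1)(2e/\eta)^D$.

The class $\{\psi_f-\psi_0\}$ has pseudo-dimension at most $V$. Indeed, $u\mapsto\dot q(z,u)-\psi_0(z)$ is nondecreasing. Within the finite family of functions that shatters a set, each threshold on $\psi_f(z)-\psi_0(z)$ is therefore a threshold on $f(x)$.

Using the Lipschitz bounds and products of nets, Lemma 1 applies with $u=CV\log n$ to the first three classes and with $u=CV_j\log n$ to the fourth. For the first three take $x=\delta+2$. For the fourth, take $x=\delta+V_j+1$, once for each distinct value of $V_j$, using the largest $\mathcal V_j$ with that value. The failure probabilities sum to less than $e^{-\delta}$.

The first class gives $|(P_n-P)\ell_f|\le C(\sigma e_f+\sigma^2)$, which with (a.2) yields (A.1). The next two give (A.2) and (A.3). The last gives (A.4), because $|P(\bar\psi_0v)|\le\mu\le\sigma^2$ by (a.3). ∎

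### A.2 The error in a given direction

**Lemma 3.** *Suppose (a.3) and (A.3) hold, $\sigma\le\epsilon\le1$, and $\Gamma\ge1$. Let $k\le K$, and let $f\in\mathcal F_k$ satisfy $e_f\le\Gamma\epsilon$ and*

$$Q_n(f)\le R_{k+i}+\Gamma^2\epsilon^2\,i/K\qquad(1\le i\le K).\tag{A.5}$$

*Put $D(v)=P(\psi_fv)+P_n(\psi_0v)$. Then for all $j\le K$ and $v\in\mathcal V_j$,*

$$|D(v)|\le C\Gamma\epsilon\sqrt{j/K}\,\|v\|+C\Gamma^2\epsilon^{1+\kappa}\|v\|_\infty/b.$$

*Proof.* Normalize $\|v\|_\infty=1$. Set

$$A=\Gamma^2\epsilon^2j/K,\qquad t=\min\{b,\sqrt A/\|v\|\},\qquad i=\max\{j,\lceil tK/b\rceil\},$$

with $t=b$ if $\|v\|=0$. Then $i\le K$ and $i\le j+tK/b$. By (2.1), $g=f+tv$ belongs to $\mathcal F_{k+i}$. Convexity and (A.5) give

$$tP_n(\psi_gv)\ge Q_n(g)-Q_n(f)\ge-A-\Gamma^2\epsilon^2t/b.\tag{A.6}$$

Since $P(\psi_0v)=0$, we also have the identity

$$P_n(\psi_gv)=D(v)+P((\psi_g-\psi_f)v)+(P_n-P)((\psi_g-\psi_0)v).$$

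By (a.3), the second term is at most $C_3t\|v\|^2\le C_3\sqrt A\|v\|$. Next, $e_g\le\Gamma\epsilon+\sqrt A\le2\Gamma\epsilon$, so by (A.3) the third term is at most $C\Gamma\epsilon^{1+\kappa}$.

Finally, $A/t\le\sqrt A\|v\|+\Gamma^2\epsilon^2/b$. Dividing (A.6) by $t$ therefore gives

$$-D(v)\le C\sqrt A\,\|v\|+C\Gamma^2\epsilon^{1+\kappa}/b.$$

Applying this to $-v$ completes the proof. ∎

### A.3 Counting the exceptional rungs

Work on the event of Lemma 2. Part (iii) of Theorem 1 is (A.4). By (A.1),

$$Q_n(f_0)-C\epsilon^2\le R_{2K}\le\dots\le R_0\le Q_n(f_0)+C\epsilon^2.\tag{A.7}$$

With (2.2), (A.1) and (A.2), this proves (i).

For (ii), let $\Delta=R_0-R_{2K}\le C\epsilon^2$. Call $k<K$ *exceptional* if

$$R_k-R_{k+i}>\frac{\Delta\,i}{\gamma K}\qquad\text{for some }1\le i\le K.$$

If $\Delta=0$ there are no such rungs. Otherwise take the smallest exceptional $k$, select a corresponding interval $[k,k+i)$, and repeat from $k+i$. The selected intervals are disjoint and cover all exceptional rungs. The decreases of $R$ over them sum to at most $\Delta$, so their total length is at most $\gamma K$.

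On every other rung, $\theta_n\le\epsilon^2/K$ and part (i) show that $\hat f_k$ satisfies the hypotheses of Lemma 3 with $\Gamma=C/\sqrt\gamma$. This proves (2.3). The in-sample version follows from (A.3). ∎

## B Proofs for Section 3

### B.1 Supporting lemmas

**Lemma 4.** *In each family, for large $n$ and $1\le j,k\le n$:*

*(i) The classes increase with their index, $\mathcal G_k+\mathcal V_j\subseteq\mathcal G_{k+j}$, and $\mathcal V_k+\mathcal V_j\subseteq\mathcal V_{k+j}$.*

*(ii) $\operatorname{Pdim}(\mathcal V_k)\le\operatorname{Pdim}(\mathcal G_k)\le Ck^\nu\log^5n$.*

*(iii) The sup-norm distance from $f\in\mathcal H^p$ to $\mathcal G_k$ is $\lessapprox k^{-\nu p/d}$. For $0<s\le d/2$, the distance from $v\in\mathcal H^s$ to $\mathcal V_j$ is $\lessapprox j^{-\nu s/d}$.*

*Proof.* For (i), place the networks in parallel and add their outputs.

For (ii), a feedforward ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). This covers (FC) and (SK), where $W=O(k^\nu L)$.

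In (SP), delete the hidden units that have no nonzero outgoing weight. At most $k$ hidden units and $k$ edges remain. The class is thus contained in a union of at most $n^{Ck}$ architectures, each of pseudo-dimension $O(kL\log n)$. By Sauer's lemma the union also has pseudo-dimension $O(kL\log n)$.

Part (iii) follows from three uniform approximation theorems for $\mathcal H^s$.

- Fully connected networks of width $O(m^d)$ and depth $O(\log m)$ achieve error $O(m^{-2s})$ (Kohler and Langer, 2021, Theorem 2(a)).
- For $N$ above a constant, networks of depth $O(m)$ with $O(Nm)$ nonzero parameters achieve error $O(N2^{-m}+N^{-s/d})$ (Schmidt-Hieber, 2020, Theorem 5). Take $m=\lceil(1+s/d)\log_2n\rceil$ and $N$ proportional to the size divided by $L$.
- For $s<(d+3)/2$, one hidden layer with $j$ units achieves error $O(j^{-s/d})$ (Yang and Zhou, 2025). The result is stated on a ball and transfers to the cube by rescaling.

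Depth is increased to $L$ by passing the nonnegative input through identity layers. For sizes too small for these constructions, the zero function satisfies the asserted bounds. ∎

**Lemma 5.** *Under Assumptions 1 and 2, conditions (a.1)–(a.3) hold for all measurable $f,f'$ bounded by 3, with fixed $C_1,C_2,C_3$, with $M=C\sqrt{\log n}$, and with $\mu\le n^{-3}$.*

*Proof.* In each example the function $u\mapsto E[\dot q(Z_t,u)\mid X_t=x]$ vanishes at $f_0(x)$. Its slope on $[-3,3]$ lies between two positive constants. This gives the first two parts of (a.3), and integration in $u$ gives (a.2).

In Examples 1 and 2, $|\psi_f-\psi_0|\le2|f-f_0|$. In Example 3, $|\psi_f-\psi_0|\le1$ and $\|\psi_f-\psi_0\|^2\le CP|f-f_0|\le C\|f-f_0\|$. Finally, $\psi_0$ is bounded in Examples 2 and 3 and subgaussian in Example 1, which gives the bound on $\mu$. ∎

### B.2 Proof of Theorem 2

Take $\delta=2\log n$, and take $a=\lceil C\log n\rceil$ so that $\beta(a)\le n^{-3}$. By Lemma 5, each application of Lemma 2 fails with probability at most $3n^{-2}$. We will use

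$$B_{k+j}-B_k\ge\frac j{(k+j)\log n}.\tag{B.1}$$

*Part (a).* Set $\mathcal F_i=\mathcal N_{K+i}$ for $0\le i\le2K$. By Lemma 4(i) and (B.1), this is a ladder with $b=1/(3\log n)$.

For large $n$, the approximant of $f_0$ in $\mathcal G_K$ from Lemma 4(iii) is bounded by 2, so it belongs to $\mathcal F_0$. Thus Theorem 1 applies with $\epsilon=r_n\log^cn$ for a large constant $c$. This choice also gives $1/n\le\epsilon^2/K$.

Take $\gamma=1/\log n$. Since $\sigma_j\lessapprox\sqrt{j^\nu/n}\le\sqrt{jK^{\nu-1}/n}$, Theorem 1 gives the $L^2$ bound and (3.2).

*Part (b).* Put $\lambda=(\log n)^9/n$. For each $k\le n$, apply Lemma 2 to the constant ladder $\mathcal N_k$ with test classes $\{0\}$. Its value of $\sigma^2$ is at most $Ck^\nu(\log n)^8/n$. With probability at least $1-3/n$, (A.1) gives, for all $k\le n$ and $f\in\mathcal N_k$,

$$\tfrac12C_1e_f^2+\tfrac12\lambda k^\nu\le Q_n(f)-Q_n(f_0)+\lambda k^\nu\le C(e_f^2+\lambda k^\nu).$$

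Comparing $\hat k$ with $K$ shows that $\|\hat f_{\hat k}-f_0\|\lessapprox r_n$ and $\hat k\le K':=\lceil K\log^cn\rceil$, for some constant $c>0$.

Now use the nonrandom ladder $\mathcal F_i=\mathcal N_{1+i}$, $0\le i\le2K'$, again with $b=1/(3\log n)$. For large $n$ we have $2K'+1\le n$. By the definition of $\hat k$, for $1\le i\le K'$,

$$Q_n(\hat f_{\hat k})-\inf_{\mathcal N_{\hat k+i}}Q_n\le\frac1n+\lambda\big((\hat k+i)^\nu-\hat k^\nu\big)\le4\lambda(K')^{\nu-1}i.$$

Since $\lambda(K')^\nu\lessapprox r_n^2$, Lemma 3 applies on the event of Lemma 2 for this ladder, with $\Gamma=1$ and $\epsilon=r_n\log^{c'}n$ for a large constant $c'$. Together with (A.4), it gives (3.2).

*From (3.2) to (3.3).* Let $\hat f$ be any of the estimators in (a) or (b), and put $s'=\min\{s,d/(2\nu)\}$. The ball $\mathcal H^s$ is contained in a constant multiple of $\mathcal H^{s'}$.

Choose $I$ with $2^{I+1}\le K<2^{I+2}$. For $v\in\mathcal H^s$, Lemma 4 provides $v_i\in\mathcal V_{2^i}$, $0\le i\le I$, with $\|v-v_i\|_\infty\lessapprox2^{-i\nu s'/d}$. Put $v_{-1}=0$. Each difference $v_i-v_{i-1}$ lies in $\mathcal V_{2^{i+1}}$, so (3.2) gives

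$$|P(\psi_{\hat f}v_I)|\lessapprox\sum_{i=0}^I2^{-i\nu s'/d}\Big(r_n\sqrt{2^i/K}+r_n^{1+\kappa}\Big)\lessapprox r_nK^{-\nu s'/d}+r_n^{1+\kappa}.$$

The last step uses $\nu s'/d\le1/2$ and $I=O(\log n)$. By (a.3), the remainder satisfies

$$|P(\psi_{\hat f}(v-v_I))|\le C_3\|\hat f-f_0\|\,\|v-v_I\|\lessapprox r_nK^{-\nu s'/d}.$$

Since $K^{-\nu s'/d}\asymp n^{-s'/(2p+d)}$, this proves (3.3). ∎

### B.3 Proof of Theorem 3

*Part (a).* We use Assouad's construction. Fix a smooth nonzero $\phi$ with compact support in $(0,1)^d$. Divide the cube into $m^d$ equal cubes, and let $\phi_i$ be the translate of $\phi(m\,\cdot)$ to the $i$th. Scale $\phi$ so that $\int\phi^2\le1/4$ and $m^{-t}\sum_i\pm\phi_i\in\mathcal H^t$ for $t\in\{p,s\}$, all $m$ and all signs.

For $m\le n^{1/(2p+d)}$ put $\alpha=\sqrt{m^d/n}\le m^{-p}$. Let $f_0=\alpha\sum_i\omega_i\phi_i\in\mathcal H^p$, with independent uniform signs $\omega_i$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2\int\phi^2\le1/2$, and so by at most $1/2$ in total variation.

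The sign of $\int\tilde f\phi_i$ therefore differs from $\omega_i$ with probability at least $1/4$. Consequently at least one eighth of the signs are wrong with probability at least $1/7$, and this remains true for some fixed $\omega$. On that event,

$$\mathcal E_s(\tilde f)\ge2m^{-s}\sum_i\Big|\int(\tilde f-f_0)\phi_i\Big|\ge\tfrac14m^{-s}\alpha\int\phi^2.$$

Take $m=\lfloor n^{1/(2p+d)}\rfloor$ if $s\le d/2$, and $m=1$ otherwise.

*Part (b).* The first coordinates of the sample divide $[0,1]$ into $n+1$ gaps. Let $m=\lfloor c_0K^\nu\rfloor$ for a small constant $c_0$. Let $f(x)$ be the sum of triangular bumps in $x_1$, of height one, on the $m$ longest gaps. Then $0\le f\le1$ and $Q_n(f)=0$. Since $1\in\mathcal H^s$,

$$\mathcal E_s(f)\ge2Pf\ge\frac m{n+1}\ge c\,r_n^2.$$

It remains to check that $f\in\mathcal G_K$. The function is a linear combination of $3m$ ReLU units, which covers (SK). Because $f\ge0$, it can be carried through further layers by a single unit, so (SP) needs at most $9m+L\le K$ parameters.

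For (FC), a continuous piecewise linear function on $[0,1]$ with at most $c_1K^2$ breakpoints is a network of width $K$ and bounded depth, for an absolute $c_1>0$ (Daubechies et al., 2022, Theorem 3.1). Carry its value through the remaining layers in the same way. ∎
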